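\documentclass{article}
\usepackage[a4paper,margin=0.9in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb}

\newtheorem{Lemma}{Lemma}
\newtheorem{Assum}{Assumption}
\newtheorem{Thm}{Theorem}
\newtheorem{Cor}{Corollary}
\newtheorem{Proposition}{Proposition}

\newcommand{\Cost}{\mathcal{C}}
\newcommand{\Fit}{\tilde{\mathcal{C}}}
\newcommand{\Prob}{\mathbb{P}}
\newenvironment{Proof}[1]{\medskip\noindent\textbf{Proof of #1:}}{\hfill$\square$\medskip}

\title{A short proof of consistency for the detection of collective anomalies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Anomalous segments in a data sequence are often found by minimising a penalised Gaussian cost. Fisch, Eckley, and Fearnhead showed that their method of this kind, CAPA, consistently estimates the number and location of segments with an atypical mean or variance. Their argument is long, largely because the likelihood is unbounded once variances are fitted. In this article we give a short proof. It rests on the observation that their measure of signal strength is the square of a metric which is dominated by the cost. The triangle inequality then bounds the total error of the fitted parameters, and a pigeonhole argument turns this into a bound on the locations. The same two steps cover classical changes in mean and variance. They also give a sharper localisation rate under a weaker spacing condition.
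\end{abstract}

\noindent{\it Keywords:} Epidemic Changepoints, Fisher--Rao Distance, Penalised Likelihood, Robust Statistics.

\section{Introduction}

Many data sequences follow a typical distribution except during a few short windows, called collective anomalies, and at isolated outliers, called point anomalies. The CAPA procedure of \citet{FEF} detects both by minimising a penalised cost. The main theorem of that paper states that CAPA recovers the number and location of Gaussian collective anomalies with high probability. A companion theorem covers classical changes in mean and variance. Their proof uses nine events, thirteen lemmata, and seven propositions. It cuts the series into pieces containing one change each, and examines the ways in which a candidate partition can meet such a piece. It then reaches CAPA in three further stages.

The change in mean problem is better understood. \citet{Yao} controlled overfitting through a Bonferroni correction over intervals. \citet{Boysen} obtained rates for both the fitted signal and its jumps, and \citet{Lin} showed that any estimator with a small squared error must have a jump near each true change. \citet{Zheng} reduced the consistency of general penalised costs to conditions on regions with at most one change, which they verified for three models with a known, constant variance. Recently, \citet{Do} treated changes in slope by first bounding the error of the fitted signal. They assume a bounded number of fitted segments and a compact parameter space. These results do not cover CAPA, which can fit an arbitrarily small variance to as few as two points, and whose true parameters are not confined to a compact set. We know of no shorter proof for CAPA than the original one. The extension by \citet{JM}, for example, appeals to it.

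This article shows that the route from estimation error to locations, which we borrow from the work above, is short for CAPA too if the error is measured in a suitable metric. Our metric is a function of the Fisher--Rao distance, whose hyperbolic form for normal distributions is classical \citep{AM,Costa}. With it, a single inequality deals with missed, spurious, and misplaced changes at once, and applies equally to typical stretches, collective anomalies, and point anomalies. In particular, we never need the distribution of the cost of a segment which straddles a change. The probabilistic facts that remain all have counterparts in \citet{FEF}. Our event $E_1$ corresponds to their Lemma 4, our $E_2$ to their $E_4$, $E_5$, and $E_9$, and our Lemma \ref{lem:robust} to their Lemmata 8 and 9. We prove these from standard tail bounds and use no result of that paper.

Sections \ref{sec:model} and \ref{sec:inference} describe the models and the estimators. Section \ref{sec:theory} states the results and recovers the theorems of \citet{FEF} from them. The theorems are proved in the appendix, and the three lemmata in the supplementary material which follows it.

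\section{A Gaussian Model for Changes and Anomalies}\label{sec:model}

We observe $x_t=\mu(t)+\sigma(t)\eta_t$ for $1\le t\le n$, where the $\eta_t$ are i.i.d.\ $N(0,1)$ and $n\ge3$. We write $\theta(t)=(\mu(t),\sigma(t)^2)$. Intervals of time are sets of integers.

In the \emph{classical model} there are changepoints $0=t_0<t_1<\dots<t_{K+1}=n$, and $\theta(t)=\theta_k$ on $(t_{k-1},t_k]$. In the \emph{epidemic model} there are windows $0\le s_1<e_1<\dots<s_K<e_K\le n$. Here $\theta(t)=\theta_k$ on $(s_k,e_k]$, and $\theta(t)=\theta_0=(\mu_0,\sigma_0^2)$ on the remaining set $T$ of typical times. The parameters and locations may depend on $n$ in any way.

For $\theta=(\mu,\sigma^2)$ and $\theta'=(\mu',\sigma'^2)$, define $d(\theta,\theta')\ge0$ by
\begin{equation*}
d(\theta,\theta')^2=\log\left(1+\frac{(\sigma-\sigma')^2}{2\sigma\sigma'}+\frac{(\mu-\mu')^2}{4\sigma\sigma'}\right)
=\log\left(\frac{\sigma^2+\sigma'^2+\frac12(\mu-\mu')^2}{2\sigma\sigma'}\right).
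\end{equation*}
The signal strength of \citet{FEF} is exactly $\triangle_k=d(\theta_k,\theta_{k+1})^2$ in the classical model, and $\triangle_k=d(\theta_k,\theta_0)^2$ in the epidemic model.

\section{Inference by Penalised Costs}\label{sec:inference}

The cost of an observation is $\Cost(x_t,\theta)=\log(\sigma^2)+(x_t-\mu)^2/\sigma^2$, and $\Cost(x_I,\theta)$ denotes its sum over $t\in I$. If $|I|\ge2$, this sum is minimised by $\bar\theta_I=(\bar x_I,v_I)$, where $\bar x_I$ is the sample mean and $v_I=|I|^{-1}\sum_{t\in I}(x_t-\bar x_I)^2$. The minimum is
\begin{equation*}
\Fit(x_I)=|I|\left(\log (v_I)+1\right).
\end{equation*}
Given a penalty $\beta$, the classical estimator chooses $\hat K$ and $0=\hat t_0<\dots<\hat t_{\hat K+1}=n$ to minimise
\begin{equation}\label{eq:classical}
\sum_{k=1}^{\hat K+1}\Fit\big(x_{(\hat t_{k-1},\hat t_k]}\big)+\hat K\beta
\end{equation}
over partitions whose segments have length at least two.

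CAPA first estimates $\theta_0$ by $\hat\theta_0=(\hat\mu_0,\hat\sigma_0^2)$. Here $\hat\mu_0$ is the sample median, and $\hat\sigma_0$ is the sample interquartile range divided by that of $N(0,1)$. It then divides $\{1,\dots,n\}$ into $\hat K$ windows $(\hat s_k,\hat e_k]$ of length at least two, listed from left to right, a set $\hat O$ of point anomalies, and a typical set $\hat T$. These are chosen to minimise
\begin{equation}\label{eq:capa}
\Cost(x_{\hat T},\hat\theta_0)+\sum_{k=1}^{\hat K}\Big[\Fit\big(x_{(\hat s_k,\hat e_k]}\big)+\beta\Big]
+\sum_{t\in\hat O}\Big[1+\log\big(\gamma\hat\sigma_0^2+(x_t-\hat\mu_0)^2\big)+\beta\Big],
\end{equation}
where $\gamma>0$ is a tuning constant. Both types of anomaly carry the same penalty, as in the original theorem. Our results hold for every minimiser of (\ref{eq:classical}) or (\ref{eq:capa}).

\section{Theory for Changes in Mean and Variance}\label{sec:theory}

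We state the results for a general penalty, beginning with the classical model, and specialise the penalty in Section \ref{sec:penalties}.

\subsection{Consistency for Classical Changepoints}

\begin{Assum}\label{ass:classical}
Every true segment has length at least two, and for $1\le k\le K$
\begin{equation*}
\triangle_k\min(t_k-t_{k-1},\,t_{k+1}-t_k)\ge 9(K+1)\beta .
\end{equation*}
\end{Assum}

\begin{Thm}\label{thm:classical}
Let $\epsilon>0$ and $M=84(K+1)(2+\epsilon)$. Suppose that the data follow the classical model, that Assumption \ref{ass:classical} holds, and that $\beta\ge M\log(n)$. Then the minimiser of (\ref{eq:classical}) satisfies
\begin{equation*}
\Prob\left(\hat K=K,\;\;\sum_{k=1}^K\triangle_k|\hat t_k-t_k|\le M\log(n)\right)\ge1-5n^{-\epsilon}.
\end{equation*}
\end{Thm}

\subsection{Consistency for Collective Anomalies}

\begin{Assum}\label{ass:epidemic}
a) The windows and the gaps between them satisfy
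\begin{align*}
\triangle_k(e_k-s_k)&\ge9(K+1)\beta, && 1\le k\le K,\\
\min(\triangle_k,\triangle_{k+1})(s_{k+1}-e_k)&\ge9(K+1)\beta, && 1\le k<K.
\end{align*}
b) Every window has length between $2$ and $\sqrt n$.
\end{Assum}

Nothing is assumed about the stretches before the first window and after the last.

\begin{Thm}\label{thm:capa}
For every $K$ and $\epsilon>0$ there is a constant $M=M(K,\epsilon)$ with the following property. Suppose that the data follow the epidemic model, that Assumption \ref{ass:epidemic} holds, and that $n\ge M$, $\beta\ge M\log(n)$, and $\gamma\ge e^{-\beta}$. Then CAPA satisfies
\begin{equation*}
\Prob\left(\hat K=K,\;\;\hat O=\emptyset,\;\;\sum_{k=1}^K\triangle_k\big(|\hat s_k-s_k|+|\hat e_k-e_k|\big)\le M\log(n)\right)\ge1-6n^{-\epsilon}.
\end{equation*}
\end{Thm}

\subsection{The Strengthened SIC Penalty}\label{sec:penalties}

The following corollary gives Theorems 1 and 2 of \citet{FEF}, with their constants $A$ and $C$ equal to $1$ and $6$.

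\begin{Cor}\label{cor}
Fix $K$ and $\alpha,\delta,\tilde\delta,\gamma,\epsilon>0$, and let $\beta=\alpha\log(n)^{1+\delta}$. Suppose that Assumption \ref{ass:classical} (respectively \ref{ass:epidemic}) holds with each $\triangle_k$ replaced by $\min(\triangle_k,\triangle_k^2)$, and with $9(K+1)\beta$ replaced by $\log(n)^{1+\delta+\tilde\delta}$. There is a $B$, depending only on the fixed quantities, such that for $n\ge B$ the following holds with probability at least $1-6n^{-\epsilon}$: $\hat K=K$, and for every $k$ the error $|\hat t_k-t_k|$ (respectively each of $|\hat s_k-s_k|$ and $|\hat e_k-e_k|$) is less than
\begin{equation*}
\frac{\log(n)^{1+\delta}}{\min(\triangle_k,\triangle_k^2)}.
\end{equation*}
\end{Cor}

\begin{Proof}{Corollary \ref{cor}}
Take $n\ge M$ so large that $\log(n)^{\tilde\delta}\ge9(K+1)\alpha$, $\min(1,\alpha)\log(n)^\delta>M$, and $\gamma\ge e^{-\beta}$. Then apply Theorem \ref{thm:classical} or \ref{thm:capa}, using $\triangle_k\ge\min(\triangle_k,\triangle_k^2)$.
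\end{Proof}

Theorems \ref{thm:classical} and \ref{thm:capa} are sharper than the corollary, especially for weak signals. A small shift in mean of $\kappa$ standard deviations has $\triangle_k\approx\kappa^2/4$, so the error bound improves from order $\log(n)^{1+\delta}/\kappa^4$ to order $\log(n)/\kappa^2$. They also cover penalties $\alpha\log(n)$ with $\alpha$ large, an extension which \citet{FEF} mention without giving the proof.

The number $K$ is also fixed in \citet{FEF}. Their notation suppresses it, but it enters the constants in their Lemmata 2 and 9 and their Proposition 6. The dependence can be moved from $B$ to $C$, since with $C=\max(6,B^\epsilon)$ the bound $1-Cn^{-\epsilon}$ holds for all $n$. For CAPA it cannot be removed. To see this, let $n=m^2$ with $m$ even, let $\sigma(t)=1$, and let $\mu(t)$ alternate between $1$ and $\mu_0=0$ on blocks of length $m$. The map $x_t\mapsto1-x_{n+1-t}$ preserves the law of the data and exchanges the anomalous and typical blocks. With symmetrically defined quantiles, CAPA is therefore as likely to report one set of blocks as the other.

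\section{Appendix: Proofs}

\subsection{Proof of Theorem \ref{thm:classical}}

The lemmata and propositions of this subsection apply to both models. Put
\begin{equation*}
u=(2+\epsilon)\log(n),\qquad L=14u,
\end{equation*}
and note that $u\ge2$ and $e^u\ge2n$. We add a non-random point $x_0$, equal to $\mu_0$ in the epidemic model and to $0$ in the classical one. An interval $I$ is \emph{homogeneous} if $\theta(\cdot)$ is constant on it, and we then denote that constant by $\theta_I$.

A single observation has no maximum likelihood estimate. For use in the proof only, we supply a substitute when $I=\{t\}$:
\begin{equation*}
v_I=e^{-3u}\sigma(t)^2,\qquad\bar\theta_I=(x_t,v_I),\qquad\Fit(x_I)=\log(v_I).
\end{equation*}
We work on the event $E=E_1\cap E_2$, where
\begin{align*}
E_1&=\big\{\Cost(x_I,\theta_I)-\Fit(x_I)\le7u\;\text{ for all homogeneous }I\big\},\\
E_2&=\big\{|x_t-x_j|\ge e^{-u}\sigma(t)\;\text{ for all }1\le t\le n,\;0\le j\le n,\;j\ne t\big\}.
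\end{align*}

\begin{Lemma}\label{lem:event}
$\Prob(E)\ge1-5n^{-\epsilon}$.
\end{Lemma}

\begin{Lemma}\label{lem:metric}
The function $d$ is a metric. Moreover, for $\theta=(\mu,\sigma^2)$ and $\theta'=(\mu',v)$,
\begin{equation}\label{eq:dominate}
2d(\theta',\theta)^2\le\log\left(\frac{\sigma^2}{v}\right)+\frac{v+\frac12(\mu'-\mu)^2}{\sigma^2}-1.
\end{equation}
\end{Lemma}

A \emph{fit} is any sequence of parameters $\hat\theta(t)=(\hat\mu(t),\hat\sigma(t)^2)$, which may depend on the data. Its \emph{jumps} are the times $t$ with $\hat\theta(t)\neq\hat\theta(t+1)$, and its \emph{loss} is
\begin{equation*}
S=\sum_t d\big(\hat\theta(t),\theta(t)\big)^2 .
\end{equation*}
We call a fit \emph{anchored} if for each $1\le t\le n$ there is a $j\in\{0,\dots,n\}\setminus\{t\}$ with
\begin{equation}\label{eq:anchor}
(x_j-\hat\mu(t))^2\le n\hat\sigma(t)^2 .
\end{equation}
This prevents the fitted density from collapsing onto $x_t$. It is automatic when $\hat\theta(t)=\bar\theta_J$ for some $J$ with $|J|\ge2$, because every $j\in J$ satisfies $(x_j-\bar x_J)^2\le|J|v_J$.

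The first proposition shows that the cost of a fit controls its loss.

\begin{Proposition}\label{prop:loss}
Let $\theta(\cdot)$ have at most $q$ jumps. On $E$, every anchored fit with at most $p$ jumps satisfies
\begin{equation*}
S\le\sum_{t=1}^n\Big[\Cost\big(x_t,\hat\theta(t)\big)-\Cost\big(x_t,\theta(t)\big)\Big]+(p+q+1)L .
\end{equation*}
\end{Proposition}

\begin{Proof}{Proposition \ref{prop:loss}}
The jumps of the two sequences cut $\{1,\dots,n\}$ into at most $p+q+1$ intervals. Let $I$ be one of them, and let $\hat\theta_I$ be the value of the fit on it. We claim that
\begin{equation}\label{eq:key}
2|I|\,d(\bar\theta_I,\theta)^2\le\Cost(x_I,\theta)-\Fit(x_I)\qquad\text{for }\theta=(\mu,\sigma^2)\in\{\theta_I,\hat\theta_I\}.
\end{equation}
If $|I|\ge2$, the right-hand side equals
\begin{equation*}
|I|\left[\log\left(\frac{\sigma^2}{v_I}\right)+\frac{v_I+(\bar x_I-\mu)^2}{\sigma^2}-1\right],
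\end{equation*}
so (\ref{eq:key}) follows from (\ref{eq:dominate}). If $I=\{t\}$, it equals $\log(\sigma^2/v_I)+(x_t-\mu)^2/\sigma^2$, so (\ref{eq:key}) follows from (\ref{eq:dominate}) provided that $v_I\le\sigma^2+\frac12(x_t-\mu)^2$. This is clear for $\theta=\theta_I$. It holds for $\theta=\hat\theta_I$ because $E_2$ and (\ref{eq:anchor}) give
\begin{equation*}
2nv_I\le e^{-2u}\sigma(t)^2\le(x_t-x_j)^2\le2n\sigma^2+2(x_t-\mu)^2 .
\end{equation*}

The triangle inequality, (\ref{eq:key}), and $E_1$ now yield
\begin{align*}
|I|\,d(\hat\theta_I,\theta_I)^2&\le2|I|\,d(\bar\theta_I,\hat\theta_I)^2+2|I|\,d(\bar\theta_I,\theta_I)^2\\
&\le\Cost(x_I,\hat\theta_I)-\Cost(x_I,\theta_I)+2\big[\Cost(x_I,\theta_I)-\Fit(x_I)\big]\\
&\le\Cost(x_I,\hat\theta_I)-\Cost(x_I,\theta_I)+L .
\end{align*}
Summing over $I$ gives the result.
\end{Proof}

The second proposition is deterministic. It shows that a fit with a small penalised loss has the right jumps, and is a variant of the screening result of \citet[Theorem 8]{Lin}.

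\begin{Proposition}\label{prop:locate}
Let $\theta(\cdot)$ equal $\theta_k$ on $I_k=(t_{k-1},t_k]$ for $1\le k\le q+1$, and put $\triangle_k=d(\theta_k,\theta_{k+1})^2$. Let $\hat\theta(\cdot)$ be a fit on $(t_0,t_{q+1}]$ with loss $S$, all of whose jumps appear in the list $\hat t_1\le\dots\le\hat t_p$. Suppose that, for some $0\le R<\lambda$,
\begin{equation}\label{eq:basic}
S+\lambda(p-q)\le R,
\end{equation}
and that $\triangle_k\min(|I_k|,|I_{k+1}|)\ge9(q+1)\lambda$ for $1\le k\le q$. Then $p=q$ and $\sum_{k=1}^q\triangle_k|\hat t_k-t_k|\le9R/4$.
\end{Proposition}

\begin{Proof}{Proposition \ref{prop:locate}}
By (\ref{eq:basic}), $p\le q$ and $S\le(q+1)\lambda$. Let $w_k\in I_k$ minimise $d(\hat\theta(t),\theta_k)$ over $I_k$, so that $d(\hat\theta(w_k),\theta_k)^2\le S/|I_k|$. The spacing condition then gives, for $1\le k\le q$,
\begin{equation}\label{eq:witness}
d\big(\hat\theta(w_k),\theta_k\big)\le\tfrac13\sqrt{\triangle_k},\qquad d\big(\hat\theta(w_{k+1}),\theta_{k+1}\big)\le\tfrac13\sqrt{\triangle_k}.
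\end{equation}
Hence $\hat\theta(w_k)\ne\hat\theta(w_{k+1})$, and each of the $q$ disjoint intervals $[w_k,w_{k+1})$ contains a jump of the fit. As $p\le q$, we must have $p=q$, and $\hat t_k$ is the only jump in $[w_k,w_{k+1})$. Inequality (\ref{eq:basic}) now reads $S\le R$.

Consider the $|\hat t_k-t_k|$ times $t$ with $\min(t_k,\hat t_k)<t\le\max(t_k,\hat t_k)$. At each of them the pair $(\hat\theta(t),\theta(t))$ is either $(\hat\theta(w_k),\theta_{k+1})$ or $(\hat\theta(w_{k+1}),\theta_k)$. By (\ref{eq:witness}) and the triangle inequality, each contributes at least $4\triangle_k/9$ to $S$. These times lie in $(w_k,w_{k+1})$, so none is counted for two values of $k$.
\end{Proof}

\begin{Proof}{Theorem \ref{thm:classical}}
Work on $E$, and set $\hat\theta(t)=\bar\theta_J$ on each estimated segment $J$. This fit is anchored. The true partition is admissible in (\ref{eq:classical}), so
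\begin{equation*}
\sum_t\Cost\big(x_t,\hat\theta(t)\big)+\hat K\beta\le\sum_t\Cost\big(x_t,\theta(t)\big)+K\beta .
\end{equation*}
Proposition \ref{prop:loss} therefore gives
\begin{equation*}
S+(\beta-L)(\hat K-K)\le R:=(2K+1)L .
\end{equation*}
Since $\beta\ge M\log(n)=3(R+L)$, Proposition \ref{prop:locate} applies with $p=\hat K$, $q=K$, and $\lambda=\beta-L$. Together with Lemma \ref{lem:event}, this proves the theorem.
\end{Proof}

\subsection{Proof of Theorem \ref{thm:capa}}

The one further ingredient is the accuracy of the median and the interquartile range.

\begin{Lemma}\label{lem:robust}
Let Assumption \ref{ass:epidemic}b hold. There are constants $c=c(K)$ and $n_0(K,\epsilon)$ such that, for $n\ge n_0$, the event
\begin{equation*}
E_3=\Big\{|\hat\mu_0-\mu_0|\le\hat\sigma_0,\quad n\,d(\hat\theta_0,\theta_0)^2\le cu,\quad\Cost(x_T,\hat\theta_0)-\Cost(x_T,\theta_0)\le cu\Big\}
\end{equation*}
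has probability at least $1-n^{-\epsilon}$.
\end{Lemma}

\begin{Proof}{Theorem \ref{thm:capa}}
Put $R=(4K+1)L+3cu$, and choose $M\ge n_0$ such that $M\log(n)\ge3(R+L)$. This $M$ depends only on $K$ and $\epsilon$. Work on $E\cap E_3$, which has probability at least $1-6n^{-\epsilon}$. Regard each point anomaly as a window of length one, so that CAPA returns $N=\hat K+|\hat O|$ windows in all. Its output defines the fit
\begin{equation*}
\hat\theta(t)=\begin{cases}
\bar\theta_{(\hat s_k,\hat e_k]} & \hat s_k<t\le\hat e_k,\\
\big(\hat\mu_0,\;\gamma\hat\sigma_0^2+(x_t-\hat\mu_0)^2\big) & t\in\hat O,\\
\hat\theta_0 & t\in\hat T.
\end{cases}
\end{equation*}

We first check that this fit is anchored. Let $t\in\hat O$ and $z=(x_t-\hat\mu_0)/\hat\sigma_0$. Moving $t$ to $\hat T$ cannot lower (\ref{eq:capa}), so $z^2\ge1+\log(\gamma)+\beta\ge1$. Thus $\hat\mu(t)=\hat\mu_0$ and $\hat\sigma(t)\ge\hat\sigma_0$ throughout $\hat O\cup\hat T$, and $E_3$ gives (\ref{eq:anchor}) there with $j=0$. On the collective anomalies (\ref{eq:anchor}) is automatic.

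Next we bound the loss. The minimum of (\ref{eq:capa}) is at least $\sum_t\Cost(x_t,\hat\theta(t))+N\beta$, because $\Cost(x_t,\hat\theta(t))\le1+\log(\hat\sigma(t)^2)$ for $t\in\hat O$. Comparing with the true windows and using $E_3$, it is at most $\sum_t\Cost(x_t,\theta(t))+cu+K\beta$. Proposition \ref{prop:loss}, with $p=2N$ and $q=2K$, therefore gives
\begin{equation*}
S+(\beta/2-L)(2N-2K)\le(4K+1)L+cu .
\end{equation*}

Finally, extend both sequences by $n$ times at either end, setting $\theta(t)=\theta_0$ and $\hat\theta(t)=\hat\theta_0$ there. By $E_3$ this adds at most $2cu$ to the loss, so the extended sequences satisfy (\ref{eq:basic}) with $\lambda=\beta/2-L>R$. The jumps of $\hat\theta(\cdot)$ are among the $2N$ endpoints of the estimated windows, and those of $\theta(\cdot)$ are $s_1<e_1<\dots<s_K<e_K$. The spacing condition of Proposition \ref{prop:locate} follows from Assumption \ref{ass:epidemic}a, since $(2K+1)\lambda\le(K+1)\beta$ and the two outer segments are now longer than any window. We conclude that $N=K$ and that, if $(\hat s_k,\hat e_k]$ now denotes the $k$th of these $N$ windows,
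\begin{equation*}
\sum_{k=1}^K\triangle_k\big(|\hat s_k-s_k|+|\hat e_k-e_k|\big)\le\frac94R\le M\log(n)\le\beta .
\end{equation*}
If the $k$th window had length one, its term would be at least $\triangle_k(e_k-s_k-1)\ge\triangle_k(e_k-s_k)/2>\beta$. Hence $\hat O=\emptyset$ and $\hat K=K$.
\end{Proof}

\section{Supplementary Material}

\subsection{Standard Tail Bounds}

Let $Z\sim N(0,1)$, $Y\sim\chi^2_\nu$, and $h_\nu(y)=y-\nu-\nu\log(y/\nu)\ge0$. The Chernoff bound for the tail of $Y$ beyond $y$, on either side of $\nu$, is $e^{-h_\nu(y)/2}$. Together with the Gaussian Chernoff bound, this gives
\begin{equation}\label{eq:chernoff}
\Prob(Z^2>2u)\le2e^{-u},\qquad\Prob\big(h_\nu(Y)>2u\big)\le2e^{-u}.
\end{equation}
Let $G_n$ be the empirical distribution function of $\eta_1,\dots,\eta_n$, and let $\Phi$ be the standard normal distribution function. By \citet[Lemma 1]{LM} and \citet{Massart} respectively,
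\begin{equation}\label{eq:dkw}
\Prob\big(|Y-\nu|>2\sqrt{\nu u}+2u\big)\le2e^{-u},\qquad\Prob\big(\sup|G_n-\Phi|>\sqrt{u/n}\big)\le2e^{-2u}.
\end{equation}

\subsection{Proofs of the Lemmata}

\begin{Proof}{Lemma \ref{lem:event}}
Given $x_j$, the density of $x_t$ is at most $1/(\sqrt{2\pi}\sigma(t))$. Each of the $n^2$ inequalities in $E_2$ thus fails with probability at most $e^{-u}$.

For $E_1$, let $I$ be homogeneous of length $m$, and put $W=\Cost(x_I,\theta_I)-\Fit(x_I)$ and $Z=\sqrt m\,\bar\eta_I\sim N(0,1)$. If $m=1$, then $W=Z^2+3u$. If $m\ge2$, then $W=Z^2+h_m(Y)$, where $Y=\sum_{t\in I}(\eta_t-\bar\eta_I)^2\sim\chi^2_\nu$ with $\nu=m-1$. Moreover,
\begin{equation*}
h_m(Y)=\frac m\nu h_\nu(Y)-\frac Y\nu+m\log\left(1+\frac1\nu\right)\le2h_\nu(Y)+2 .
\end{equation*}
In both cases (\ref{eq:chernoff}) gives $W\le6u+2\le7u$, except with probability at most $4e^{-u}$. There are at most $n^2$ intervals, so $E$ fails with probability at most $5n^2e^{-u}=5n^{-\epsilon}$.
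\end{Proof}

\begin{Proof}{Lemma \ref{lem:metric}}
The hyperbolic metric $\rho$ on the upper half-plane satisfies
\begin{equation*}
\cosh\rho(z,z')=1+\frac{|z-z'|^2}{2\,\mathrm{Im}(z)\,\mathrm{Im}(z')}
\end{equation*}
\citep[Theorem 7.2.1]{Beardon}. Identifying $(\mu,\sigma^2)$ with $z=\mu/\sqrt2+i\sigma$ gives $d=f(\rho)$, where $f(a)=\sqrt{\log\cosh a}$ is increasing and vanishes only at $0$. Since $\tanh$ is concave on $[0,\infty)$ and vanishes at $0$, the ratio $f(a)^2/a^2=\int_0^1a^{-1}\tanh(ay)\,dy$ is non-increasing in $a$. Hence $f(a+b)\le f(a)+f(b)$, and $d$ is a metric.

For (\ref{eq:dominate}), write $2d(\theta',\theta)^2=\log(\sigma^2/v)+2\log(y)$ with $y=\big(\sigma^2+v+\frac12(\mu'-\mu)^2\big)/(2\sigma^2)$, and use $\log(y)\le y-1$.
\end{Proof}

\begin{Proof}{Lemma \ref{lem:robust}}
The event $E_3$ is unchanged by a common shift and rescaling of the data and the parameters, so we may take $\theta_0=(0,1)$. Put $r=\sqrt{u/n}$. Implied constants below depend only on $K$, and $n_0$ is chosen to make $r$ sufficiently small. By (\ref{eq:chernoff}) and (\ref{eq:dkw}), except with probability at most $6e^{-u}\le n^{-\epsilon}$,
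\begin{equation*}
\sup|G_n-\Phi|\le r,\qquad\sum_{t\in T}\eta_t=O(nr),\qquad\sum_{t\in T}(\eta_t^2-1)=O(nr).
\end{equation*}
We have $x_t=\eta_t$ for all but at most $K\sqrt n$ times $t$. The empirical distribution function of the data is therefore uniformly within $(K+1)r$ of $\Phi$. So the sample $a$-quantile $\xi_a$ satisfies $\Phi(\xi_a)=a+O(r)$ for $a=\frac14,\frac12,\frac34$. As $\Phi^{-1}$ is Lipschitz near these points, $\hat\mu_0=O(r)$ and $\hat\sigma_0=1+O(r)$. This gives $|\hat\mu_0|\le\hat\sigma_0$ and $d(\hat\theta_0,\theta_0)^2=O(r^2)$. Finally,
\begin{equation*}
\Cost(x_T,\hat\theta_0)-\Cost(x_T,\theta_0)=|T|\left(\log(\hat\sigma_0^2)+\frac{1+\hat\mu_0^2}{\hat\sigma_0^2}-1\right)+\left(\frac1{\hat\sigma_0^2}-1\right)\sum_{t\in T}(\eta_t^2-1)-\frac{2\hat\mu_0}{\hat\sigma_0^2}\sum_{t\in T}\eta_t .
\end{equation*}
Since $\log(y)+1/y-1=O((y-1)^2)$ near $y=1$, each of the three terms is $O(nr^2)=O(u)$.
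\end{Proof}

\end{document}
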